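\documentclass[12pt,a4paper]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newtheorem{result}{Result}

\begin{document}

\title{Sharp Limits on the Inverse Word Length Effect\\
in a Model of Verbal Perception}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In Fumarola's model of verbal perception, each word is stored at its meaning
nearest to the current state, and memories are retrieved by a random walk. The
standard and inverse word length effects coexist when the verbalizability ratio
of long to short words falls in a window, which in mean field lies above one.
Here the largest possible extent of this window is found, up to constant
factors, for the exact dynamics on $\Z^n$. It is assumed that from every state a
random short word is at least as easy to reach as a random long word, up to one
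lattice spacing. Lists consist of $N$ independent words, each long with a fixed
probability, drawn from $W\geq N$ words of each length. In one and two
dimensions the extreme edges of the window are of order $N^{-1/2}$ and $N$. In
higher dimensions they are of order $M^{-n/(n+2)}$ and $M$, with
$M=1+N/W^{1-2/n}$. A single vocabulary attains both edges. In the limit of long
lists and long searches, the retrieval probabilities moreover obey
$p_s\geq p_l^2$ in the plane, and also on the line if short words are much
easier to reach. In these cases geometry alone gives long words an advantage of
at most $25$ percentage points, and no smaller constant holds for all list
compositions.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Word length in pure and mixed lists}

In 1975, Baddeley, Thomson and Buchanan showed that people remember more items
from a list of short words than from a list of long ones (Baddeley et al.,
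1975). This word length effect (WLE) has since proved sensitive to the choice of
stimuli (Guitard et al., 2018), and especially to the composition of the list.
When short and long words are mixed, the advantage of the short ones can
disappear (Hulme et al., 2004). In a large free-recall database it is reversed
(Katkov et al., 2014), a phenomenon known as the inverse WLE.

Several models produce both effects. Katkov et al. obtain them from associative
retrieval, with different neural representations for short and long words.
Fumarola (2016a) derives them from the greater semantic localization of long
words. In a later graph model he gives the nodes of long words more connections
and lets the subject switch between two retrieval strategies (Fumarola, 2016b).
Simulations of a related model relate the standard effect to polysemy (Fumarola,
2016c). These works exhibit mechanisms. To my knowledge, none of them determines
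how large an inversion its mechanism can produce over all vocabularies.

\subsection{The verbalizability window}

I will study this question in the model of Fumarola (2016a). Let $\gamma$ be the
probability that a word in the list is long. The recall probability for words of
type $\alpha\in\{s,l\}$ is a product $P_\alpha(\gamma)=q_\alpha p_\alpha(\gamma)$.
The retrieval probability $p_\alpha$ is determined by the geometry of semantic
space. The verbalizability $q_\alpha$, which is the chance of naming a memory
once it is retrieved, is a free parameter.

The standard effect is the inequality $P_s(0)>P_l(1)$, and the inverse effect is
$P_l(\gamma)>P_s(\gamma)$. They hold together exactly when
\begin{equation}\label{window}
\theta_{inv}:=\frac{p_s(\gamma)}{p_l(\gamma)}\ <\ \frac{q_l}{q_s}\ <\
\frac{p_s(0)}{p_l(1)}=:\theta_{cl}.
\end{equation}

Fumarola's central theoretical conclusion is that this window is nonempty. It is
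reached in a mean-field approximation, where each word causes a jump of fixed
length, $d_s$ or $d_l>d_s$, in a random direction. In a random list, a long word
then differs from a short one only by the longer jump that precedes it. Since
longer jumps are taken to hinder retrieval, his eq.~(19) gives
$\theta_{inv}\geq1$. The inversion must therefore be supplied by the parameter
$q_l/q_s$. The effect of departures from mean field is listed in that paper as
an open direction.

\subsection{How far can the window extend?}

Let us drop the approximation and keep only its premise, that short words are
the easier ones to reach from wherever the system may be. I will call this the
reach condition; it is defined in section IIB. For lists of $N$ independently
drawn words, a vocabulary of $W$ words of each length, and semantic space
$\Z^n$, put
\begin{equation}\label{M}
a=\max\Big(0,\,1-\frac2n\Big),\qquad \beta=\frac1{2-a},\qquad M=1+\frac N{W^a}.
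\end{equation}
Throughout, $\gamma\in(0,1)$ is fixed for mixed lists, and $c,C$ denote positive
constants that depend only on $n$ and $\gamma$ and may change from line to line.
Three statements will be proved.

1) Every vocabulary obeying the reach condition has
$\theta_{inv}\geq cM^{-\beta}$ and $\theta_{cl}\leq CM$.

2) If $W\geq N$, one such vocabulary, with a suitable starting point and search
time, attains both bounds up to constants. In one or two dimensions, the
threshold $\theta_{inv}$ can thus be lowered from its mean-field value to order
$1/\sqrt N$, and no further.

3) As the list and the search become long, the reach condition implies
$p_s\geq p_l^2-o(1)$ in the plane. The same holds on the line when short words
become arbitrarily easier to reach than long ones. Equality is attained in the
limit by explicit vocabularies.

Section II defines the model. Sections III, IV and V prove the three statements
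in turn, and the last section discusses their meaning.

\section{Perception and recall beyond mean field}

\subsection{Lists and memories}

The definitions of this subsection follow Fumarola (2016a). Each word $w$ has a
nonempty semantic range $X_w\subset\Z^n$, and different words have disjoint
ranges. Let $\xi_w(x)$ be the point of $X_w$ nearest to $x$ in Euclidean
distance, with ties broken at random.

The words $w_1,\dots,w_N$ are drawn independently. The type $\alpha_i$ of $w_i$
is $l$ with probability $\gamma$, and the word is uniform within its type.
Repetitions are allowed, as in Fumarola's eq.~(8). From a starting point $y_0$,
independent of the list, the memories are laid down at
\[
y_i=\xi_{w_i}(y_{i-1}),\qquad i=1,\dots,N.
\]

Let $S_t$ be a simple random walk started at the origin, and let $K(x)$ be the
probability that it visits $x$ at some time $0\leq t\leq T$. The cutoff $T\geq1$
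is finite for $n\leq2$ and may be infinite for $n\geq3$. The search starts at a
uniformly chosen memory, which is Fumarola's ansatz of $N$ similar peaks. With
$I,J$ independent uniform positions in the list,
\begin{equation}\label{p}
p_\alpha(\gamma)=\E\big[K(y_I-y_J)\,\big|\,\alpha_I=\alpha\big].
\end{equation}
This is his eq.~(13), averaged over serial positions, with $p_0=1/N$ and the
true trajectory in place of the mean-field one. The term $J=I$ gives
$p_\alpha\geq1/N$.

\subsection{The reach condition}

Call $f_\alpha(x,r)$ the fraction of words of type $\alpha$ whose range comes
within distance $r$ of $x$. For $0<\kappa\leq1$, consider the condition
\begin{equation}\tag{$R_\kappa$}
f_s(x,\kappa r+1)\ \geq\ f_l(x,r)\qquad\text{for all } r\geq0 .
\end{equation}
It is required at every $x$ that lies in some range or is a possible starting
point. The added lattice spacing allows for the fact that two words cannot share
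a site.

The reach condition is the weakest of these, $(R_1)$. It holds, for example, if
each long word is a specialized version of its own short word, so that every
meaning of the former is adjacent to a meaning of the latter. Small $\kappa$
corresponds to the regime $d_s\ll d_l$. No homogeneity or independence of the
ranges is assumed.

\subsection{The retrieval walk}

We will use two standard estimates (Lawler, 1991; Hebisch and Saloff-Coste,
1993). For $t\geq1$,
\begin{align}
\Pb(S_t=x)&\leq Ct^{-n/2}e^{-c|x|^2/t},\label{up}\\
\Pb(S_{t-1}=x)+\Pb(S_t=x)&\geq ct^{-n/2}\quad\text{if }|x|\leq\sqrt t.\label{low}
\end{align}
Put $G_T(x)=\sum_{t=0}^T\Pb(S_t=x)$. Decomposing at the first visit to $x$ gives
\begin{equation}\label{green}
G_T(x)\leq K(x)\,G_T(0)\leq G_{2T}(x).
\end{equation}

Let $Z=\sum_{t=1}^Tt^{-n/2}\geq1$. Introduce a random time $\tau$, independent
of everything else, with $\Pb(\tau=t)=t^{-n/2}/Z$ for $1\leq t\leq T$. Summing
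(\ref{up}) and (\ref{low}) over $t$ shows that $cZ\leq G_T(0)\leq CZ$. Inserting
the same estimates in (\ref{green}), and pairing the times $2t-1$ and $2t$ in
$G_{2T}$, we get
\begin{equation}\label{sandwich}
c\,\Pb\big(|x|\leq\sqrt\tau\big)\ \leq\ K(x)\ \leq\ C\,\E\,e^{-c|x|^2/\tau}.
\end{equation}

For $n\geq3$ it follows that $K(x)\leq C(1+|x|)^{2-n}$, with a matching lower
bound if $T=\infty$. In any set of sites, the $j$-th nearest to $x$ satisfies
$1+|z-x|\geq cj^{1/n}$, hence $K(z-x)\leq Cj^{-a}$. Thus for any set $Y$ of $m$
distinct sites,
\begin{equation}\label{volume}
\sum_{z\in Y}K(z-x)\leq Cm^{1-a}.
\end{equation}
For $n\leq2$ this is trivial, since $a=0$.

We also need to bound the total retrieval probability by a count of nearby
pairs. Set $\rho=(\sqrt\tau-1)/3$. For any lattice points $y_1,\dots,y_N$, I
claim that
\begin{equation}\label{energy}
\sum_{i,j}K(y_i-y_j)\leq C\sum_{i,j}\Pb\big(|y_i-y_j|\leq\rho\big).
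\end{equation}
To see this, fix $\tau$ and tile space with cubes of diameter $\sqrt\tau/4$,
indexed by $u\in\Z^n$. Let $m_u$ be the number of indices $i$ with $y_i$ in cube
$u$. Since $2m_um_v\leq m_u^2+m_v^2$,
\[
\sum_{i,j}e^{-c|y_i-y_j|^2/\tau}\leq C\sum_{u,v}m_um_v\,e^{-c|u-v|^2}
\leq C\sum_um_u^2 .
\]
Two lattice points in one cube are within $\rho$ of each other: if $\tau\geq16$
then $\sqrt\tau/4\leq\rho$, and if $\tau<16$ they coincide. Averaging over
$\tau$ and using (\ref{sandwich}) proves (\ref{energy}).

\section{Limits on the two effects}

\subsection{Counting neighbors}

Suppose that a long word lands near many earlier memories. That word was then
within easy reach at each of those earlier moments. By the reach condition,
short words had many opportunities to land in the same place.

We can make this exact by counting pairs of points with a common neighbor, as in
the argument of K\H{o}v\'ari et al. (1954). Define
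\[
H_i(r)=\#\{j:\ 1\leq j<i,\ |y_i-y_j|\leq r\},\qquad
V_u=\#\{j:\ 1\leq j\leq u,\ |y_u-y_j|\leq2r\}.
\]
There are at least $H_i(r)^2/2$ pairs $j\leq u<i$ with both $y_j$ and $y_u$
within $r$ of $y_i$. For each such pair, $|y_u-y_j|\leq2r$, and $X_{w_i}$ comes
within $r$ of $y_u$. Hence
\[
H_i(r)^2\leq2\sum_{u=1}^{i-1}V_u\,\mathbf 1\big[\mathrm{dist}(y_u,X_{w_i})\leq r\big].
\]
The word $w_i$ is independent of the earlier trajectory, so $(R_1)$ gives
\[
\E\big[H_i(r)^2\,\big|\,\alpha_i=l\big]\leq2\sum_{u=1}^{i-1}\E\big[V_uf_l(y_u,r)\big]
\leq2\sum_{u=1}^{i-1}\E\big[V_uf_s(y_u,r+1)\big].
\]

Now condition on the trajectory up to $y_u$ and on $\alpha_{u+1}=s$. The system
moves to the \emph{nearest} meaning of the next word, so with probability
$f_s(y_u,r+1)$ the step has length at most $r+1$. In that case
$H_{u+1}(3r+1)\geq V_u$. We obtain, for every $i\leq N$ and $r\geq0$,
\begin{equation}\label{key}
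\E\big[H_i(r)^2\,\big|\,\alpha_i=l\big]\ \leq\
2\sum_{u=1}^{N}\E\big[H_u(3r+1)\,\big|\,\alpha_u=s\big].
\end{equation}

\subsection{The two thresholds}

Introduce the mean numbers of earlier neighbors
\[
b_l=\E[H_I(\rho)\,|\,\alpha_I=l],\qquad b_s=\E[H_I(3\rho+1)\,|\,\alpha_I=s].
\]
Since $3\rho+1=\sqrt\tau$, eq.~(\ref{sandwich}) gives $Np_s\geq1+cb_s$. On the
other hand, (\ref{energy}) gives
\[
\gamma Np_l\leq N\,\E K(y_I-y_J)\leq C\big(1+2\,\E H_I(\rho)\big)\leq C(1+b_l+b_s).
\]
To prove $p_l\leq CM^\beta p_s$, it is therefore enough to show that
\begin{equation}\label{goal}
b_l\leq CM^\beta(1+b_s).
\end{equation}

Averaging (\ref{key}) over $i$ and over $r=\rho$ yields
\begin{equation}\label{second}
\E[H_I(\rho)^2\,|\,\alpha_I=l]\leq2Nb_s.
\end{equation}
Thus $b_l\leq\sqrt{2Nb_s}\leq\sqrt N(1+b_s)$, which proves (\ref{goal}) for
$n\leq2$.

For $n\geq3$ we treat small and large radii separately. A ball of radius $\rho$
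has at most $(2\rho+1)^n\leq\tau^{n/2}$ sites, so it meets the ranges of at most
that many words. Given $\tau$ and $\alpha_I=l$, the mean of $H_I(\rho)$ is then
at most $N\tau^{n/2}/W$. For any $t_0>0$ we have
\[
\E[\tau^{n/2};\,\tau\leq t_0]\leq t_0,\qquad \Pb(\tau>t_0)\leq Ct_0^{1-n/2}.
\]
Applying Cauchy--Schwarz and (\ref{second}) on the event $\tau>t_0$, we find
\[
b_l\leq\frac{Nt_0}W+C\sqrt{Nt_0^{1-n/2}}\ \sqrt{b_s}.
\]
With $t_0=(W^2/N)^{2/(n+2)}$, both $Nt_0/W$ and $(Nt_0^{1-n/2})^{1/2}$ equal
$(N/W^a)^\beta$. This proves (\ref{goal}).

The other threshold is simpler. In a pure short list, given the past and the
tie-breaking choices, the $W$ possible next words lead to $W$ distinct sites. By
(\ref{volume}), $\E K(y_i-y_j)\leq CW^{-a}$ for $j<i$. Hence $Np_s(0)\leq CM$,
while $Np_l(1)\geq1$. We have proved the following.

\begin{result}
For all $n,N,W$, all admissible cutoffs, and every vocabulary and starting
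distribution obeying $(R_1)$,
\[
\theta_{inv}\geq cM^{-\beta},\qquad\theta_{cl}\leq CM,
\]
where $c,C>0$ depend only on $n$ and on $\gamma\in(0,1)$.
\end{result}

\section{An extremal vocabulary}

\subsection{Word structure}

Fumarola (2016a, Figure 6) observed that a localized word draws different
trajectories into the same region. The construction below exploits this
observation, which the mean-field approximation discards.

Label the words $s_\nu$ and $l_\nu$, with $\nu=1,\dots,W$. For an integer
$1\leq k\leq W$, split the labels into $k$ groups whose sizes differ by at most
one. Each group has at most $2W/k$ labels. Write
$B_m=\{0,\dots,\lceil m^{1/n}\rceil-1\}^n$, and let $\hat e$ be the first unit
vector. For a large integer $\Lambda$, put $L=10W\Lambda$ and $D=(k+1)L$. The
ranges consist of four kinds of regions.

1) The \emph{common ground} contains one site of every short word, placed in
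$B_W$.

2) \emph{Hub} $g$, for $g=1,\dots,k$, contains the words of group $g$. If the
group has $m$ labels, assign them distinct points $z_\nu\in B_m$. Place $l_\nu$
at $gL\hat e+2z_\nu$ and $s_\nu$ at $gL\hat e+2z_\nu+\hat e$.

3) \emph{Halo} $g$, for $g=1,\dots,k$, contains every short word, with $s_\nu$
at $\big(gL+(2W+\nu)\Lambda\big)\hat e$.

4) The \emph{desert} contains every word, with $l_\nu$ at
$-(2D+2\nu\Lambda)\hat e$ and $s_\nu$ at $-(2D+2\nu\Lambda+1)\hat e$.

Every site of $l_\nu$ is adjacent to a site of $s_\nu$, so $(R_1)$ holds on all
of $\Z^n$.

We take $\Lambda$ larger than the diameters of the boxes that hold the common
ground and the hubs. If $n\leq2$, fix $0<\delta\leq1/2$. By recurrence we can
choose $T$ so that $K\geq1-\delta$ between any two sites of one hub, or of the
common ground. We then take $\Lambda>T$. If $n\geq3$, we take $T=\infty$ and
$\Lambda$ sufficiently large. In either case,
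\begin{equation}\label{scales}
\begin{aligned}
&K\geq c\,(k/W)^a\ \text{ within a hub},\qquad
K\geq c\,W^{-a}\ \text{ within the common ground},\\
&K(x)\leq1/N\ \text{ for }|x|\geq\Lambda .
\end{aligned}
\end{equation}
Call two memories \emph{close} if their distance is less than $\Lambda$. Close
memories lie in the same hub, or both lie in the common ground, or come from
words with the same label.

\subsection{Rules of motion}

Comparing distances gives the following rules.

1. From the origin or the common ground, a short word lands in the common
ground.

2. From hub $g$, a short word of group $g$ stays in the hub. Any other short
word goes to halo $g$, because its site there is within $4W\Lambda$ and its
other sites are at least $7W\Lambda$ away.

3. From halo $g$, a short word stays in that halo, because its site there is
within $W\Lambda$ and its other sites are at least $2W\Lambda$ away.

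4. From any of these places, a long word goes to its hub site. That site is
within $D$, while the desert is at least $2D$ away.

5. From the desert, every word stays in the desert.

6. From the point $-D\hat e$, a short word goes to the common ground and a long
word goes to the desert. Indeed, the common ground is within $D+\Lambda$, the
desert lies at distances in $[D+2\Lambda,\,D+L)$, and all other sites are at
least $D+L$ away.

\subsection{Coexistence of the two effects}

Assume $W\geq N$ and start from $y_0=-D\hat e$. A pure short list stays in the
common ground, and a pure long list stays in the desert. By (\ref{scales}),
\begin{equation}\label{pure}
Np_s(0)\geq1+c(N-1)W^{-a}\geq cM,\qquad Np_l(1)\leq2+N/W\leq3 .
\end{equation}

Consider next a long word at a position $i\geq2$ of a mixed list, and another
position $j\geq2$. With probability at least $\gamma(1-\gamma)/k$, the first
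word is short and $w_j$ is a long word from the same group as $w_i$. The two
memories then share a hub. Together with the term $j=i$, this gives
\begin{equation}\label{longlow}
Np_l(\gamma)\geq1+c\,\frac{(N-1)(N-2)}N\,\frac{k^{a-1}}{W^a}\geq cMk^{a-1}.
\end{equation}

Finally, condition on $\alpha_i=s$ and consider $\sum_j\E K(y_i-y_j)$. The term
$j=i$, the memories that are not close to $y_i$, and the other words with the
same label contribute at most $1$, $1$ and $N/W$ respectively.

For $j\neq i$, the probability that no long word occupies the positions
$\min(i,j)+1,\dots,\max(i,j)$ is at most $(1-\gamma)^{|i-j|-1}$. Such pairs
contribute at most $2/\gamma$ in total, and they include all pairs in the common
ground.

There remain the pairs that share a hub and have a long word in one of those
positions. Condition on all the types. The first word must be short, so by rule
4 each long word erases the dependence of the state on the past. Hence $y_i$ and
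$y_j$ are conditionally independent. A short word lands in a hub only if the
system was already in the hub of its group, so $y_i$ is in a hub with
probability at most $2/k$. The memory $y_j$ occupies any given site with
probability at most $1/W$. By (\ref{volume}), each $j$ contributes at most
$(2/k)(C/W)(W/k)^{1-a}$. Altogether,
\begin{equation}\label{shortup}
Np_s(\gamma)\leq C\big(1+Mk^{a-2}\big).
\end{equation}

Choose $k=\lfloor M^\beta\rfloor$. This is allowed, since
$1<M^\beta<M\leq W+1$. As $\beta(2-a)=1$, we have $Mk^{a-2}\leq4$ and
$Mk^{a-1}\geq M^\beta$. Equations (\ref{pure})--(\ref{shortup}) now give the
converse of Result 1.

\begin{result}
For every $n$ and all $W\geq N$, there exist a vocabulary obeying $(R_1)$, a
starting point and a cutoff such that, for every $\gamma\in(0,1)$,
\[
\theta_{inv}\leq CM^{-\beta},\qquad\theta_{cl}\geq cM,
\]
where $c,C>0$ depend only on $n$ and $\gamma$. In particular, once $M$ is large
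enough in terms of $n$ and $\gamma$, both effects occur with $q_l=q_s$.
\end{result}

The reach condition cannot be replaced in Result 1 by the inequality $d_s<d_l$
between space-averaged reaching distances. Take $n\leq2$ and $k=1$, and delete
the short words from the hub. The estimates above then give $p_l\geq c$ and
$p_s\leq C/N$. Adding a periodic array of short words outside a large ball
changes no trajectory, and makes $d_s$ finite while $d_l$ is infinite.

\subsection{Formulas for retrieval probabilities in low dimensions}

The desert serves only to maximize $\theta_{cl}$. If we start from $y_0=0$, it
is never visited and the probabilities can be computed explicitly. Let $n\leq2$,
and let $k$ divide $W$.

From inside a given hub, the system remains there with probability $1/k$,
whatever the type of the next word. From outside, it enters with probability
$\gamma/k$, and only through a long word. Presence in that hub is thus a
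two-state Markov chain. Put
\[
\omega=\frac{\gamma}{k-1+\gamma},\qquad\lambda=\frac{1-\gamma}k .
\]
The hub is occupied at time $j$ with probability $\mu_j=\omega(1-\lambda^j)$. If
occupied, it is occupied $d$ steps later with probability
$\eta_d=\omega+(1-\omega)\lambda^d$.

A long word at position $i$ shares a hub with an earlier word $j$ with
probability $\mu_j$, and with word $i+d$ with probability $\eta_d$. For a short
word these probabilities are $\mu_j\eta_{i-1-j}$ and $\mu_{i-1}\eta_d$. A short
word also shares the common ground with word $j$ with probability
$(1-\gamma)^{\max(i,j)-1}$. Summing over pairs gives, with errors at most
$\delta+1/W$,
\begin{align}
p_l&\simeq\frac1N+\frac1{N^2}\sum_{d=1}^{N-1}(N-d)(\mu_d+\eta_d),\label{exl}\\
p_s&\simeq\frac1N+\frac1{N^2}\sum_{j=1}^{N-1}\big[\mu_j+2j(1-\gamma)^j\big]
+\frac2{N^2}\sum_{\substack{j,d\geq1\\ j+d<N}}\mu_j\eta_d .\label{exs}
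\end{align}

As an illustration, take $N=16$, the list length in the data analyzed by
Fumarola (2016a), with $k=2$ and $\delta+1/W$ negligible. Then
\[
p_s(0)\simeq1,\quad p_l(1)\simeq0.53,\quad p_l(1/2)\simeq0.38,\quad p_s(1/2)\simeq0.19 .
\]
With equal verbalizabilities, both effects are close to a factor of two.

If instead $N,W\to\infty$ and $\delta\to0$ at fixed $k$, the formulas give
\begin{equation}\label{limit}
p_l(\gamma)\to\omega,\qquad p_s(\gamma)\to\omega^2 .
\end{equation}
The next section shows that this relation is extremal.

\section{Long lists: a square law}

\subsection{Partitions of semantic space}

Assume $(R_\kappa)$. Partition $\Z^n$ into cells of diameter at most $\ell$, and
write $x\sim x'$ if two points share a cell. Define
\[
F_l=\Pb(y_I\sim y_J\,|\,\alpha_I=l),\qquad
F_s=\Pb\big(y_{I-1}\sim y_J,\ |y_I-y_{I-1}|\leq\kappa\ell+1\,\big|\,\alpha_I=s\big).
\]
We will show that
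\begin{equation}\label{part}
F_s\geq F_l^2-\epsilon_N,\qquad\epsilon_N=\frac3{\sqrt{\gamma(1-\gamma)N}} .
\end{equation}

Let $\chi(x)$ be the unit vector, with coordinates indexed by cells, that marks
the cell of $x$. Set
\begin{gather*}
\mathbf m=\frac1N\sum_{i=1}^N\chi(y_i),\qquad
\mathbf u=\frac1{\gamma N}\sum_{i=1}^N\mathbf 1[\alpha_i=l]\,\chi(y_i),\\
\mathbf v=\frac1{(1-\gamma)N}\sum_{i=1}^N
\mathbf 1\big[\alpha_i=s,\ |y_i-y_{i-1}|\leq\kappa\ell+1\big]\,\chi(y_{i-1}).
\end{gather*}
Then $F_l=\E\,\mathbf u\cdot\mathbf m$ and $F_s=\E\,\mathbf v\cdot\mathbf m$.

Form $\bar{\mathbf u}$ and $\bar{\mathbf v}$ by replacing each summand with its
conditional mean given the history before word $i$. Martingale differences are
orthogonal, so
\[
\E\|\mathbf u-\bar{\mathbf u}\|^2\leq\frac1{\gamma N},\qquad
\E\|\mathbf v-\bar{\mathbf v}\|^2\leq\frac1{(1-\gamma)N}.
\]
Since $\|\mathbf m\|\leq1$, the replacement changes $F_l$ and $F_s$ by at most
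the square roots of these quantities.

Let $\phi_Q$ be the fraction of long words whose range meets the cell $Q$. The
vector $\bar{\mathbf u}$ is a probability distribution on cells, with
$\bar u_Q\leq\phi_Q$. At any state $x\in Q$ that the system can occupy,
\[
f_s(x,\kappa\ell+1)\geq f_l(x,\ell)\geq\phi_Q .
\]
Hence $\bar v_Q\geq\phi_Q(m_Q-1/N)$, and Jensen's inequality gives
\[
\bar{\mathbf v}\cdot\mathbf m+\frac1N\ \geq\ \sum_Q\phi_Qm_Q^2\ \geq\
\sum_Q\bar u_Qm_Q^2\ \geq\ (\bar{\mathbf u}\cdot\mathbf m)^2 .
\]
Both $F_l$ and $\E\,\bar{\mathbf u}\cdot\mathbf m$ lie in $[0,1]$. Taking
expectations, we therefore get
\[
F_s\geq F_l^2-\frac2{\sqrt{\gamma N}}-\frac1{\sqrt{(1-\gamma)N}}-\frac1N,
\]
which implies (\ref{part}).

By Jensen's inequality again, (\ref{part}) remains true when the partition and
$\ell$ are chosen at random, independently of the trajectory, and $F_l,F_s$ are
averaged over that choice. We now choose partitions that imitate $K$.
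Representing a kernel by randomly shifted grids is a known device; see Rahimi
and Recht (2007).

\subsection{The line}

For $n=1$ and $h\geq0$, the reflection principle gives
$K(h)-K(h+1)=\Pb(S_T\in\{h,h+1\})$, which is nonincreasing in $h$. Thus the
second differences $\Delta_j=K(j-1)-2K(j)+K(j+1)$, $j\geq1$, are nonnegative,
and $K(h)=\sum_{j>h}(j-h)\Delta_j$. Choose $\ell=j$ with probability
$j\Delta_j$. Then
\[
K(h)=\E\,(1-|h|/\ell)_+,\qquad\E\,\ell^{-1}=\Pb(S_T\in\{0,1\})\leq T^{-1/2}.
\]

Cut $\Z$ into blocks of $\ell$ sites, with a uniform offset. Two points at
distance $h$ share a block with probability $(1-h/\ell)_+$, so $F_l=p_l$. Moving
one of the points by at most $\kappa\ell+1$ changes this probability by at most
$\kappa+1/\ell$. Hence $F_s\leq p_s+\kappa+T^{-1/2}$.

\subsection{The plane}

For $n=2$, the local central limit theorem (Lawler, 1991, Theorem 1.2.1) states
that
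\[
\Pb(S_t=x)=\frac2{\pi t}\,e^{-|x|^2/t}+O(t^{-2}),
\]
uniformly over $x$ of the same parity as $t$. In the sum over $t$, the terms
with $t\leq|x|^2$ contribute $O(1)$, and in the others the exponential can be
dropped at a total cost $O(1)$. Therefore
$G_T(x)=\pi^{-1}\log_+\!\big(T/\max(1,|x|^2)\big)+O(1)$.

Let $T\geq2$ and $\sigma=T^{U/2}$, with $U$ uniform on $[0,1]$. By
(\ref{green}), uniformly in $x$,
\begin{equation}\label{plane}
K(x)=\Pb(|x|\leq\sigma)+O(1/\log T).
\end{equation}

Use a uniformly shifted grid of squares of side $\sigma$, with
$\ell=\sqrt2\,\sigma$ and $\kappa=1$. Points differing by $x$ share a square
with probability at least $1-2|x|/\sigma$. The density of $\log\sigma$ is at
most $2/\log T$, so $\E[\,|x|/\sigma;\ \sigma\geq|x|\,]\leq2/\log T$. With
(\ref{plane}), this gives $F_l\geq p_l-C/\log T$.

The event defining $F_s$ implies $|y_I-y_J|\leq2\ell+1\leq4\sigma$. The same
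density bound gives $\Pb(|x|\leq4\sigma)\leq\Pb(|x|\leq\sigma)+C/\log T$, so
$F_s\leq p_s+C/\log T$.

Substituting the estimates of the last two subsections into (\ref{part}), we
reach the following conclusion.

\begin{result}
Let $\gamma\in(0,1)$ and $\epsilon_N=3/\sqrt{\gamma(1-\gamma)N}$. For any $N$,
any $W$, and any starting distribution,
\begin{align*}
p_s(\gamma)&\geq p_l(\gamma)^2-\epsilon_N-\kappa-T^{-1/2}
&&\text{if $n=1$ and $(R_\kappa)$ holds,}\\
p_s(\gamma)&\geq p_l(\gamma)^2-\epsilon_N-C/\log T
&&\text{if $n=2$, $T\geq2$ and $(R_1)$ holds,}
\end{align*}
where $C$ is an absolute constant. In particular, $p_l-p_s\leq1/4$ up to the
same errors.
\end{result}

\subsection{Optimality}

In the plane, eq.~(\ref{limit}) gives equality in the limit, for every $\gamma$
and $k$. With $k=2$, the advantage of long words tends to
$\gamma/(1+\gamma)^2$. This is $2/9$ for evenly mixed lists and approaches $1/4$
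as $\gamma\to1$. Hence $1/4$ is the best constant valid for all $\gamma$.

On the line we need the same example under $(R_\kappa)$, for arbitrary
$\kappa>0$. Omit the desert and put $m=W/k$. Rebuild each hub from $m$ blocks,
separated by gaps of at least $m/\kappa$. A block holds one long word, followed
on consecutive sites by all $m$ short words of the group. Choose $T$ and then
$\Lambda$ as before. Move each halo to a distance of at least $2W\Lambda/\kappa$
from its hub. Finally, separate the hub--halo units from one another, and from
the common ground, by at least $2/\kappa$ times the diameter of a unit. Rules
1--4 still hold, and so does (\ref{limit}).

To verify $(R_\kappa)$ at a hub site, distinguish three ranges of $r$.

1. If $r<m/\kappa$, at most one long word is within $r$, and some short word is
within $1$.

2. If $r\geq m/\kappa$ but no other hub is within $r$, at most $m$ long words
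are within $r$, and $m$ short words are within $m\leq\kappa r$.

3. If another hub is within $r$, the whole halo of the present hub is within
$\kappa r$.

At a site of a halo or of the common ground, all short words are within
$W\Lambda$ and no long word is within $W\Lambda/\kappa$. Thus $(R_\kappa)$
holds, and the square law and the constant $1/4$ are optimal on the line as
well.

The term $\kappa$ in Result 3 cannot simply be dropped. Take two long words with
ranges $\{0\}$ and $\{r\}$, and two short words with ranges $\{-1,2r\}$ and
$\{-r,r+1\}$, where $r\geq2$. Condition $(R_1)$ holds. Up to errors
$O(1-\gamma+1/N)$, the memory $y_J$ is uniform on $\{0,r\}$ and independent of
$y_I$, and a short word lands uniformly on the four short sites. With $T=r^2$
and $r\to\infty$, we have $K(1)\to1$, $K(r)\to0.317\ldots$ and
$K(2r)\to0.045\ldots$. Up to the same errors,
\[
p_l^2-p_s=\frac{(1+K(r))^2}4-\frac{K(1)+K(r+1)+K(r)+K(2r)}4\ \longrightarrow\
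0.013\ldots
\]
So on the line, under $(R_1)$ alone, the square law fails for $\gamma$ near one.

\section{Interpretation and conclusions}

A localized word acts on the trajectory in two ways. It takes the system away
from the current context, and it brings the system to a place that other
localized words also visit. The mean-field approximation keeps only the first
action, which is why long words need higher verbalizability there. In the exact
dynamics the second action can prevail, so that long words from distant parts of
a list become retrieval cues for each other.

The advantage is limited because a topic that accommodates many long words must,
by the reach condition, accommodate short words too. With $k$ topics in low
dimensions, a long word has about $N/k$ neighbors. A short word stays on topic
with probability about $1/k$, so it has about $N/k^2$ neighbors, besides itself.
The ratio is largest near $k=\sqrt N$. Result 1 says that no other arrangement
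of meanings improves on this by more than a constant factor.

In three or more dimensions, distinct meanings cannot be packed tightly enough
for one search to find them all, and the size of the vocabulary begins to
matter. Once $W\geq N^{n/(n-2)}$ we have $M\leq2$. Under the reach condition,
both effects are then bounded, at equal verbalizability, by factors independent
of the list length.

These results describe what the model permits. The extremal vocabulary is not
offered as a picture of a real lexicon, and the error $\epsilon_N$ in Result 3
is too large to be informative for lists of sixteen words. The following
questions remain open: 1. the best constants in Result 1; 2. the exact
counterpart of the square law on the line under $(R_1)$; 3. the form of the
bounds when the start of the search is biased toward recent memories.

\section{Bibliography}

Baddeley A.D., Thomson N., Buchanan M., 1975. Word length and the structure of
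short-term memory. Journal of Verbal Learning and Verbal Behavior 14:575--589.

Fumarola F., 2016a. Verbal perception and the word length effect.
arXiv:1607.05530.

Fumarola F., 2016b. The role of word length in semantic topology.
arXiv:1611.04842.

Fumarola F., 2016c. A theory of interpretive clustering in free recall.
arXiv:1611.08928.

Guitard D., Gabel A.J., Saint-Aubin J., Surprenant A.M., Neath I., 2018. Word
length, set size, and lexical factors: re-examining what causes the word length
effect. J. Exp. Psychol. Learn. Mem. Cogn. 44:1824--1844.

Hebisch W., Saloff-Coste L., 1993. Gaussian estimates for Markov chains and
random walks on groups. Annals of Probability 21:673--709.

Hulme C., Surprenant A.M., Bireta T.J., Stuart G., Neath I., 2004. Abolishing
the word-length effect. J. Exp. Psychol. Learn. Mem. Cogn. 30:98--106.

Katkov M., Romani S., Tsodyks M., 2014. Word length effect in free recall of
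randomly assembled word lists. Frontiers in Computational Neuroscience 8:129.

K\H{o}v\'ari T., S\'os V.T., Tur\'an P., 1954. On a problem of K. Zarankiewicz.
Colloquium Mathematicum 3:50--57.

Lawler G.F., 1991. Intersections of Random Walks. Boston: Birkh\"auser.

Rahimi A., Recht B., 2007. Random features for large-scale kernel machines.
Advances in Neural Information Processing Systems 20.

\end{document}
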